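# When Does the Belief over Counts Converge in a Bayes-Adaptive POMDP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-Adaptive POMDP learns by maintaining a belief over Dirichlet counts that it cannot observe. Katt, Oliehoek and Amato remark that this belief might fail to converge. We determine when it converges, for their joint formulation of the dynamics, prior counts of at least one, sufficiently long episodes, and any agent that keeps exploring. Suppose that a positive POMDP with $r$ states and rank $r$ is modelled with $n\ge r$ states. If $n=r$, the belief over count ratios converges almost surely to an explicit law on an $(n-1)^2$-dimensional family of models. If $n>r$, it almost surely diverges. It then has a continuum of explicit limit points with disjoint supports, and it is close to each of them on a set of episodes of upper density one. In a two-state example, an exact Bayesian planner becomes nearly certain that each action in turn is the best, and its average return oscillates forever between the best and worst possible values.

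## 1 Introduction

The Bayes-Adaptive POMDP (BA-POMDP) [12] turns learning into planning by adding Dirichlet counts to the hidden state. Katt, Oliehoek and Amato [8] make this planning problem tractable with BA-POMCP, which converges as the number of *simulations* grows. For a growing number of *episodes* they give only a warning [8, Section 2.2]: the ratios of the true, hidden counts converge, but the agent's belief about them need not. We ask when the belief converges, and what it does otherwise.

Martingale convergence gives a limit for almost every environment drawn from the prior. This says nothing about environments with fewer states than the model, which form a null set. Yet a designer who chooses the state space generously is in exactly that case. Work on overfitted hidden Markov models shows that predictions converge, and gives conditions under which extra states are merged or emptied [5, 15]. Recent work studies when accurate predictions imply recovery of the latent model [10, 18]. Our question concerns the distribution of belief among models that predict equally well.

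We show that a single superfluous state decides the matter. Without one, the belief converges, although never to the true model. With one, the agent becomes nearly certain of one account of the extra state, abandons it for an incompatible account, and continues in this way through a continuum of accounts. These periods are so long that even the time average of the belief diverges.

Oscillating posteriors are known for misspecified models [2] and infinite-dimensional ones [4]. Here the model is finite-dimensional and contains the truth in its interior. The closest precedent is the *star paradox* of phylogenetics [9]. Steel and Matsen [14] prove that data from an unresolved tree strongly support a particular resolved tree with non-vanishing probability. Our mechanism is the same: sampling noise favours one of several ways to enlarge the true model. Random limiting posteriors also arise in Watanabe's general theory of singular models [16]. Our contribution is a convergence criterion for BA-POMDPs with any number of states, with explicit limit points. It holds along almost every run, with adaptively chosen actions, and for the belief over counts itself.

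## 2 Background

### 2.1 POMDPs

Let $S$, $A$ and $Z$ be finite sets of states, actions and observations, with $n=|S|\ge2$ and $|Z|\ge 2$. As in [8], the dynamics are a single function $D(s',z\mid s,a)$. Each episode has $h$ steps and starts afresh from a known distribution $b$, written as a row vector.

A *letter* is a pair $\sigma=(a,z)\in\Sigma=A\times Z$, and $m=|\Sigma|$. Let $D_\sigma$ be the matrix with entries $D_\sigma(s,s')=D(s',z\mid s,a)$. For a word $w=\sigma_1\cdots\sigma_j$, put
$$D_w=D_{\sigma_1}\cdots D_{\sigma_j},\qquad f_D(w)=bD_w\mathbf 1 .$$
Thus $f_D(w)$ is the probability of the observations in $w$ given its actions. We write $\|f\|=\max_{|w|\le h}|f(w)|$.

Let $\mathbb A$ be the affine space of real tuples $(D_\sigma)$ with $\sum_zD_{az}\mathbf 1=\mathbf 1$ for every $a$. The set of models $\Theta\subset\mathbb A$ consists of the nonnegative tuples. A model is *positive* if all its entries are.

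The *rank* of $D$ is the rank of the Hankel matrix $(f_D(xy))_{x,y}$, indexed by all words [3, 13]. The *outcome space* is $\mathcal O(D)=\operatorname{span}\{D_w\mathbf 1\}$. Its dimension is at least the rank.

### 2.2 BA-POMDPs

A BA-POMDP starts from prior counts $\chi_0$ and increments $\chi_{sa}^{s'z}$ at each hidden transition. Counts persist across episodes. Their ratios form the *expected model*
$$D_\chi(s',z\mid s,a)=\chi_{sa}^{s'z}\Big/\sum_{s'',z'}\chi_{sa}^{s''z'}.$$

Let $\Pi=\mathrm{Dir}(\chi_0)$ be the product of the Dirichlet priors over pairs $(s,a)$. Let $\varpi$ be its density, extended by zero to $\mathbb A$. Let $\mathbb Q$ be the law under which $D\sim\Pi$ is drawn once and generates all episodes. By Dirichlet conjugacy, which is also the basis of root sampling [8, Theorem 3], the BA-POMDP belief is obtained by conditioning $\mathbb Q$ on the actions and observations.

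Write $\mathcal H_N$ for the actions and observations of the first $N$ episodes. We study two conditional laws given $\mathcal H_N$:

- $\nu_N$, the law of $D_\chi$, which is the exact *belief over count ratios*;
- $\mu_N$, the law of $D$, which is the law of a root-sampled model.

Distances between laws on $\Theta$, denoted $\operatorname{dist}$, are Wasserstein-1 distances. They metrize weak convergence.

## 3 Beliefs over Equivalent Models

**Setting.** The data come from a fixed $D^*\in\Theta$ of rank $r$. We write $f^*=f_{D^*}$ and $p=n-r$. "Almost surely" refers to the resulting law $\mathbb P^*$. We assume the following.

- **(A1)** Every entry of $\chi_0$ is at least $1$.
- **(A2)** The horizon satisfies $h\ge2n-1$. Given all earlier actions and observations, every action has probability at least some $\zeta>0$. The agent is otherwise arbitrary.
- **(A3)** $D^*$ is positive and $\dim\mathcal O(D^*)=r$.

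Assumption (A3) holds whenever the environment is a positive $r$-state POMDP of rank $r$, and $D^*$ represents it by splitting states in positive proportions. Indeed, the vectors $D^*_w\mathbf 1$ are then constant on the copies of each state. It also holds for every positive $D^*$ whose vectors $bD^*_x$ span $\mathbb R^n$.

**Changes of basis.** Let $\mathcal G$ be the group of invertible matrices $g$ with $g\mathbf 1=\mathbf 1$ and $bg=b$. Restriction to $\ker b$ identifies it with $GL_{n-1}(\mathbb R)$, so its Haar measure $dg$ is invariant under translations and inversion. Put $D^g_\sigma=g^{-1}D_\sigma g$. Then $f_{D^g}=f_D$, a classical source of non-identifiability [6]. Data cannot revise the prior along an orbit of $\mathcal G$ (compare [11]). The prior conditioned on an orbit turns out to be the following law.

**Definition 1.** Let $I(D)=\int_{\mathcal G}\varpi(D^g)\,|\det g|^{|A|}\,dg$. If $0<I(D)<\infty$, the *orbit law* $\Pi_D$ is the law of $D^g$ when $g$ has distribution
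$$I(D)^{-1}\,\varpi(D^g)\,|\det g|^{|A|}\,dg .$$

**Spurious dynamics.** Define
$$\mathcal F=\{D\text{ positive}: f_D=f^*,\ \dim\mathcal O(D)=r\}.$$
For $D\in\mathcal F$, each $D_\sigma$ induces a map $G_\sigma$ on the $p$-dimensional quotient $\mathbb R^n/\mathcal O(D)$. These maps describe hidden dynamics with no observable effect. However, they determine the directions in which $f_D$ moves when $D$ is perturbed. When sampling noise points in one of those directions, the data favour the orbit of $D$.

## 4 Theoretical Analysis

**Definition 2.** A model $D\in\mathcal F$ is *regular* if the vectors $bD_x$ span $\mathbb R^n$ and the products $G_w$ span all linear maps of $\mathbb R^n/\mathcal O(D)$.

Regular models are dense in $\mathcal F$ (Lemma 7), and their orbit laws exist (Lemma 11). If $r=n$, then $D^*$ itself is regular. A set $J$ of integers has *upper density one* if $\limsup_N|J\cap[1,N]|/N=1$.

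**Theorem 3.** *Assume (A1)–(A3). Almost surely, the following hold.*

*(a) For every $\delta>0$, $\mu_N(\|f_D-f^*\|>\delta)\to0$.*

*(b) If $r=n$, then $\nu_N$ and $\mu_N$ converge to $\Pi_{D^*}$.*

*(c) If $r<n$, then for every regular $D^\circ$ and every $\delta>0$, the set*
$$\{N:\ \operatorname{dist}(\nu_N,\Pi_{D^\circ})<\delta\ \text{ and }\ \operatorname{dist}(\mu_N,\Pi_{D^\circ})<\delta\}$$
*has upper density one.*

*Proof.* See Appendix A. ∎

This gives the convergence criterion.

**Corollary 4.** *The belief $\nu_N$ converges with probability one if $r=n$, and with probability zero if $r<n$. In the latter case, both $\nu_N$ and $N^{-1}\sum_{t\le N}\nu_t$ almost surely have a continuum of limit points with pairwise disjoint supports.*

*Proof.* The case $r=n$ is part (b). Let $r<n$ and fix a letter $\sigma$. The sum of self-transition probabilities, $\operatorname{tr}D_\sigma$, is constant on each orbit. By Lemma 7(iii), its values on regular models fill an interval. Different values give orbit laws with disjoint supports. Part (c) makes each such law a limit point of $\nu_N$. Since the upper density is one and $\operatorname{dist}$ is convex, it is also a limit point of the averages. ∎

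Even when the belief converges, it does not find the true model.

**Corollary 5.** *If $r=n$, the limit of $\nu_N$ has no atoms. It has a density on an $(n-1)^2$-dimensional orbit.*

*Proof.* The vectors $bD^*_x$ span $\mathbb R^n$, and $b(D^*)^g_x=bD^*_xg$. Hence $g\mapsto(D^*)^g$ is injective, and Definition 1 gives the claim. ∎

## 5 A Two-State Example

Rewards in a BA-POMDP are a known function of the hidden state and the action, and they do not enter the belief update. Models with equal predictions can therefore disagree about values (see also [1]). We show that the oscillation then affects behaviour.

Let $S=\{1,2\}$, $b=(1,0)$, $Z=\{0,1\}$ and $h\ge3$, with discount $\gamma>0$. The reward is $1$ in state $2$ and $0$ in state $1$. In the environment, action $a$ leads to state $2$ with probability $\theta_a\in(0,1)$ from either state. Observations are independent fair coin flips, so they carry no information about $\theta$. The prior is any that satisfies (A1).

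At each step, the agent acts uniformly at random with probability $\omega\in(0,1)$. Otherwise it takes a *greedy* action, one that maximizes the expected remaining return of the episode under its exact belief. This is the action that BA-POMCP approximates. If the greedy action is always $a$, the expected return of an episode is
$$v_a=\Big((1-\omega)\theta_a+\frac{\omega}{|A|}\sum_{a'}\theta_{a'}\Big)\sum_{t=1}^{h-1}\gamma^t .$$

**Proposition 6.** *Almost surely, for every action $a$ and every $\delta>0$, there is a set of episodes of upper density one in which both of the following hold:*

- *the greedy action is $a$ at each of the first $h-1$ steps;*
- *at the start of the episode, the posterior probability that $a$ is the unique optimal first action exceeds $1-\delta$.*

*The average return per episode has lower limit $\min_av_a$ and upper limit $\max_av_a$.*

*Proof.* Assumptions (A1)–(A3) hold with $r=1$. Let $e_2=(0,1)^\top$. For a history $x$ with $|x|\le h-2$ and a deterministic continuation policy $\pi$, put
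$$V_D(x,\pi)=\sum_y\gamma^{|y|}\,bD_{xy}e_2 ,$$
where $y$ ranges over the words consistent with $\pi$ such that $|xy|\le h-1$. In episode $N+1$, the greedy action is the first action of a policy maximizing $\int V_D(x,\pi)\,d\mu_N$.

The elements of $\mathcal G$ are $g=\begin{pmatrix}1&0\\1-t&t\end{pmatrix}$ with $t\ne0$. Since $ge_2=te_2$, we have $V_{D^g}=tV_D$. If $D$ is positive and $D^g\in\Theta$, this forces $t>0$. Thus $\Pi_D$-almost every model ranks policies exactly as $D$ does.

Take a model of the same form as the environment, but with probability $3/4$ for action $a$ and $1/4$ for the others. It lies in $\mathcal F$, and $a$ is strictly optimal at each $x$ above. The same is true of a nearby regular model $D^\circ$. There are finitely many pairs $(x,\pi)$, and $V_D$ is continuous in $D$. Both claims therefore hold whenever $\mu_N$ is close enough to $\Pi_{D^\circ}$, and Theorem 3(c) applies.

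The conditional expected return of any episode lies between $\min_av_a$ and $\max_av_a$. For each $a$, it equals $v_a$ on a set of upper density one, since the last action affects no reward. The strong law for bounded martingale differences gives the final claim. ∎

## 6 Conclusion

Under (A1)–(A3), the belief over count ratios converges exactly when the environment needs all of the model's states. Otherwise it moves forever among incompatible explanations of noise, although its predictions converge. This happens with exact belief updates, so more particles or simulations do not remove it.

The theorem concerns the joint prior on $D$ used in the analysis of [8]. It does not cover the separate transition and observation priors used in their experiments, prior counts below one, or agents that stop exploring.

## A Proof of Theorem 3

### Notation

**Constants.** The symbols $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem and on the model $D^\circ$ under discussion, but not on $N$, $\varepsilon$ or a varying model $D$.

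**Bases of words.**

- Choose a suffix-closed set $V$ indexing a column basis of the Hankel matrix of $f^*$. To do so, start from the empty word $\varnothing$ and add a word $\sigma v$, with $v\in V$, whenever its column enlarges the span. Choose a prefix-closed row basis $U$ in the same way.
- Both sets contain $r$ words, each of length at most $r-1$. The matrix $H^*=(f^*(uv))_{u\in U,v\in V}$ is invertible.
- Put $B_\sigma=(H^*)^{-1}(f^*(u\sigma v))_{u,v}$ and $\beta=(f^*(v))_v$. Let $e_v$ be the unit columns of $\mathbb R^V$, and let $e=e_\varnothing$. Since $V$ is a column basis,
$$(f^*(xv))_v=\beta B_x,\qquad B_\sigma e_v=e_{\sigma v}\ \text{ if }\sigma v\in V,\qquad \sum_zB_{az}e=e. \tag{1}$$
- $X_D$ has rows $bD_u$ for $u\in U$, and $Y_D$ has columns $D_v\mathbf 1$ for $v\in V$. Put $H_D=X_DY_D=(f_D(uv))_{u,v}$.

**Dimensions.**

- Put $k=(m-1)r+1$, $\ \ell=k-|A|$ and $d=n\ell+r-1$. Then $1\le\ell<k$.
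- Exactly $k$ pairs $(u,\sigma)\in U\times\Sigma$ have $u\sigma\notin U$. Likewise, $k$ pairs $(\sigma,v)$ have $\sigma v\notin V$.
- $\mathcal E_j$ is the space of tuples $(M_\sigma)$ of $j\times r$ matrices with $M_\sigma e_v=0$ whenever $\sigma v\in V$, and $\sum_zM_{az}e=0$ for every $a$.
- For each $a$, some letter $(a,z)$ lies outside $V$, because the Hankel columns of these letters sum to the column of $\varnothing$. The constraints are therefore independent. An element of $\mathcal E_j$ is specified by $\ell$ *free columns* $M_\sigma e_v$.

### Definitions

**Residuals.** Define
$$\Psi(D)=\big(bY_D-\beta,\ (D_\sigma Y_D-Y_DB_\sigma)_\sigma\big).$$
By (1), $\Psi$ takes values in the $d$-dimensional space of pairs $\psi=(\alpha,M)$ with $\alpha e=0$ and $M\in\mathcal E_n$. For such a pair, put
$$(\mathcal L_D\psi)(w)=\alpha B_we+\sum_{w=x\sigma y}bD_xM_\sigma B_ye .$$
Telescoping $D_wY_D-Y_DB_w$ gives the exact identity
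$$f_D-f^*=\mathcal L_D\Psi(D). \tag{2}$$

**Frames.** We use a version of the Kalman decomposition [7]. Let $D\in\Theta$ with $\|f_D-f^*\|$ small. Then $H_D^{-1}$ is bounded, and $\ker X_D$ is a $p$-dimensional subspace of $\ker b$.

Fix coordinates on $\ker b$. Choose a basis matrix $Y'$ of $\ker X_D$ by normalizing a $p\times p$ submatrix of largest absolute determinant to the identity. By Cramer's rule, its other $p(r-1)$ coordinates have modulus at most one. The *frame* of $D$ is $\Phi_D=[Y_D\ \ Y']$.

The first $r$ rows of $\Phi_D^{-1}$ are $H_D^{-1}X_D$, and $Y'$ has a bounded left inverse. Hence $\Phi_D$ and $\Phi_D^{-1}$ are uniformly bounded. Write
$$\Phi_D^{-1}D_\sigma\Phi_D=\begin{pmatrix}P_\sigma&F_\sigma\\E_\sigma&G_\sigma\end{pmatrix}. \tag{3}$$
If $D\in\mathcal F$, the columns of $Y_D$ span the invariant space $\mathcal O(D)$. In that case $E_\sigma=0$, $P_\sigma=B_\sigma$ and $\Psi(D)=0$, and $G_\sigma$ is the quotient map of Section 3.

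**Sets of models.**

- $\mathcal N_\rho\subset\mathbb A$ is the union of the orbits that meet the open ball of radius $\rho$ around $D^\circ$.
- $\mathcal V_N$ is the set of $D\in\Theta$ such that every state $s$ has $(bD_x)(s)\ge N^{-2/3}$ for some $|x|\le n-1$.

**Likelihoods.** Let $w_i\in\Sigma^h$ be episode $i$. Under a model $D$, its law given $\mathcal H_{i-1}$ is $\pi_i(w)f_D(w)$. Here $\pi_i(w)\in[\zeta^h,1]$ is the product of the agent's action probabilities, which does not depend on $D$. Put
$$\Lambda_N(D)=\prod_{i\le N}\frac{f_D(w_i)}{f^*(w_i)},\qquad \bar\Lambda_N=\int\Lambda_N\,d\Pi .$$
Then $d\mu_N=\Lambda_N\,d\Pi/\bar\Lambda_N$. For a reference model $D'$, define the vector
$$\xi_N^{D'}(w)=\sum_{i\le N}\big(\mathbb I\{w_i=w\}-\pi_i(w)f_{D'}(w)\big),\qquad w\in\Sigma^h.$$
Under $D'$ this is a martingale. Its increments have Euclidean norm at most $2$ and conditional mean square at most $1$.

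### Proof of the Main Theorem

The proof uses Lemmas 7–13, which are stated and proved below.

**Part (a).** By Azuma's inequality and the Borel–Cantelli lemma, almost surely $|\xi_N^{D^*}|\le C\sqrt{N\log N}$ for large $N$. Lemma 7(ii) with $\psi=0$ gives $\Pi(\|f_D-f^*\|\le N^{-1/2})\ge\kappa N^{-d/2}$. The lower bound of Lemma 12 then yields
$$\bar\Lambda_N\ge N^{-C}\quad\text{for all large }N. \tag{4}$$
Its upper bound gives $\mu_N(\|f_D-f^*\|>\delta)\le N^Ce^{-\kappa\delta^2N}$, which tends to zero.

**A reduction.** Fix a regular $D^\circ$ and $\delta>0$. By Lemmas 11 and 13, there is $\rho>0$ such that almost surely
$$\operatorname{dist}(\mu_N,\Pi_{D^\circ})+\operatorname{dist}(\nu_N,\mu_N)\le\delta+C\mu_N\big(\Theta\setminus(\mathcal N_\rho\cap\mathcal V_N)\big)+o(1). \tag{5}$$
Take $\psi$, $\varphi=\mathcal L_{D^\circ}\psi$ and $\eta$ from Lemma 10, and put
$$\mathcal U(\varepsilon,\eta)=\{D\in\Theta:\|f_D-f^*-\varepsilon\varphi\|\le\eta\varepsilon\}.$$
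That lemma shows that
$$\mathcal U(\varepsilon,\eta)\subset\mathcal N_\rho\cap\mathcal V_N\quad\text{whenever }CN^{-2/3}\le\varepsilon<\eta. \tag{6}$$

**Part (b).** Take $D^\circ=D^*$. Here $\varphi=0$, so part (a) gives $\mu_N(\mathcal U(\eta/2,\eta))\to1$. Apply (5) and (6), and let $\delta\downarrow0$.

**Part (c), step 1: a favourable fluctuation concentrates the belief.** Fix an integer $\lambda\ge2$. Let $L\ge1$ be a constant chosen below, and put $\varepsilon=L/\sqrt N$. For large $N$, Lemma 7(i) gives a positive model $D'=D^{[\varepsilon\psi]}$. By (2),
$$f_{D'}=f^*+\varepsilon\varphi+o(\varepsilon).$$
Consider the event
$$\mathcal A_N=\Big\{\max_{N\le t\le\lambda N}|\xi_t^{D'}|\le3\sqrt{\lambda N}\Big\}.$$
On $\mathcal A_N$, for large $N$, Lemma 12 applies at every $t\in[N,\lambda N]$ with $q=3\sqrt\lambda$. Write $\Delta=\|f_D-f_{D'}\|$.

Outside $\mathcal U(\varepsilon,\eta)$ we have $\Delta\ge\eta\varepsilon/2$. For $j\ge0$, the shell $2^{j-1}\eta\varepsilon\le\Delta<2^j\eta\varepsilon$ lies in $\{\|f_D-f^*\|\le C2^j\varepsilon\}$. By Lemma 8, it has prior mass at most $C(2^j\varepsilon)^d$. Summing over shells and using $t\varepsilon^2\ge1$ gives
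$$\int_{\Theta\setminus\mathcal U(\varepsilon,\eta)}\frac{\Lambda_t(D)}{\Lambda_t(D')}\,d\Pi\le C_{\eta,\lambda}\,\varepsilon^d\exp(-\kappa_1\eta^2t\varepsilon^2/8).$$

Choose $0<\eta'\le\eta/2$ with $4C_1\eta'^2\le\kappa_1\eta^2/16$, where $C_1,\kappa_1$ are the constants of Lemma 12. For large $N$ we have $\Delta\le2\eta'\varepsilon$ on $\mathcal U(\varepsilon,\eta')$. Lemma 7(ii) therefore gives
$$\int_\Theta\frac{\Lambda_t(D)}{\Lambda_t(D')}\,d\Pi\ge\kappa_{\eta',\lambda}\,\varepsilon^d\exp(-4C_1\eta'^2t\varepsilon^2).$$

The powers of $\varepsilon$ cancel in the ratio. Since $t\varepsilon^2\ge L^2$, we obtain
$$\mu_t\big(\Theta\setminus\mathcal U(\varepsilon,\eta)\big)\le C'\exp(-\kappa_1\eta^2L^2/16),$$
where $C'$ depends on neither $L$ nor $N$. Fix $L$ so that this is at most $\delta$. By (5) and (6), for large $N$ the event $\mathcal A_N$ implies that $\mu_t$ and $\nu_t$ are within $C\delta$ of $\Pi_{D^\circ}$ for all $t\in[N,\lambda N]$.

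**Part (c), step 2: such fluctuations recur.** Fix $j$ and condition on $\mathcal H_j$. Let $\mathbb P'$ be the law under which episodes $j+1,\dots,\lambda N$ come from $D'$. For large $N$ we have $|\xi_j^{D'}|\le2j\le\sqrt N$. Doob's maximal inequality then gives $\mathbb P'(\mathcal A_N\mid\mathcal H_j)\ge3/4$.

Under $\mathbb P^*$, each factor $f_{D'}(w_i)/f^*(w_i)$ has conditional mean $1$ and differs from $1$ by $O(\varepsilon)$. Hence $d\mathbb P'/d\mathbb P^*$ has conditional second moment at most $(1+C\varepsilon^2)^{\lambda N}\le e^{C\lambda L^2}$. By Cauchy–Schwarz,
$$\mathbb P^*(\mathcal A_N\mid\mathcal H_j)\ge\tfrac9{16}e^{-C\lambda L^2}\quad\text{for all large }N.$$

This bound does not depend on $j$. For each $N_0$, Lévy's zero–one law therefore shows that $\bigcup_{N\ge N_0}\mathcal A_N$ has probability one. So $\mathcal A_N$ occurs infinitely often, and the times found in step 1 have upper density at least $1-1/\lambda$.

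Finally, intersect these almost sure events over all $\lambda$, all rational $\delta$, and a countable dense set of regular models. The continuity in Lemma 11 extends the conclusion to every regular model. ∎

### Lemmas

The first three lemmas estimate prior mass. Estimates of this kind determine learning coefficients [16], and one-sided bounds for hidden Markov models appear in [17]. The cancellation in step 1 needs upper and lower bounds that match up to a constant.

**Lemma 7.** *Let $D^\circ\in\mathcal F$.*

*(i) There is a smooth map $\psi\mapsto D^{[\psi]}\in\Theta$, defined near $0$, with $D^{[0]}=D^\circ$ and $\Psi(D^{[\psi]})=\psi$.*

*(ii) For every $\psi$ and $\eta>0$, there is $\kappa>0$ such that for all small $\varepsilon$,*
$$\Pi\big(\|f_D-f^*-\varepsilon\mathcal L_{D^\circ}\psi\|\le\eta\varepsilon\big)\ge\kappa\varepsilon^d .$$

*(iii) $D^\circ$ is a limit of regular models. If $p\ge1$, the values of $\operatorname{tr}D_\sigma$ on regular models contain an interval, for each $\sigma$.*

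*Proof.* (i) For $\psi=(\alpha,M)$, put $\tilde Y=Y_{D^\circ}+\mathbf 1\alpha$ and
$$D^{[\psi]}_\sigma=D^\circ_\sigma+(\tilde YB_\sigma+M_\sigma-D^\circ_\sigma\tilde Y)(\tilde Y^\top\tilde Y)^{-1}\tilde Y^\top .$$
Then $D^{[\psi]}_\sigma\tilde Y=\tilde YB_\sigma+M_\sigma$ and $\tilde Ye=\mathbf 1$. By (1) and $M\in\mathcal E_n$, it follows that $D^{[\psi]}\in\mathbb A$. Induction on $|v|$ gives $D_v^{[\psi]}\mathbf 1=\tilde Ye_v$ for $v\in V$. Hence $\Psi(D^{[\psi]})=\psi$. Positivity holds for small $\psi$.

(ii) By (i), $\Psi$ is a submersion at $D^\circ$. Also, $\varpi$ is bounded below near $D^\circ$. So, for small fixed $\rho$, the set
$$\{\|D-D^\circ\|\le\rho,\ |\Psi(D)-\varepsilon\psi|\le\rho\varepsilon\}$$
has mass at least $\kappa\varepsilon^d$. On this set, (2) gives $f_D-f^*=\varepsilon\mathcal L_{D^\circ}\psi+O(\rho\varepsilon)$.

(iii) Keep the frame of $D^\circ$ fixed in (3). Keep $P=B$ and $E=0$, and vary $F$ and $G$ freely. Small variations stay in $\mathcal F$. Each condition of Definition 2 says that some minor, polynomial in $(F,G)$, is nonzero. It therefore suffices to satisfy the conditions at one point $(F,G)$, which need not give a positive model.

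Assume $p\ge1$, since otherwise both conditions hold. Let $G_\tau$ be a cyclic permutation matrix for one letter $\tau$. For another letter, let $G_\sigma$ be diagonal with distinct entries. Their products span all $p\times p$ matrices.

Let $u_0$ be a longest word of $U$. Let all rows of all $H^*F_\sigma$ vanish, except that row $u_0$ of $H^*F_\tau$ is a coordinate vector $y$. In the frame, $bD_u=(\beta B_u,0)$ for $u\in U$, and these vectors span $\mathbb R^r\times0$. The second block of $bD_{u_0\tau}$ is $y$. The span of all $bD_x$ is invariant, so it contains every $(0,yG_\tau^j)$ and equals $\mathbb R^n$.

Thus the conditions hold on an open dense set of $(F,G)$. The last claim follows from $\operatorname{tr}D_\sigma=\operatorname{tr}B_\sigma+\operatorname{tr}G_\sigma$. ∎

**Lemma 8.** *For every $\varepsilon>0$, $\ \Pi(\|f_D-f^*\|\le\varepsilon)\le C\varepsilon^d$.*

*Proof.* We may assume that $\varepsilon$ is small. By (A1), $\varpi$ is bounded, so it suffices to bound Lebesgue volume. Let $D\in\Theta$ satisfy $\|f_D-f^*\|\le\varepsilon$, and use the frame (3). We treat separately each of the finitely many positions of the identity submatrix in $Y'$.

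*Coordinates.* We have $P_\sigma=H_D^{-1}(f_D(u\sigma v))_{u,v}$, $\ P-B\in\mathcal E_r$ and $E\in\mathcal E_p$. Row $u$ of $H_DF_\sigma=X_DD_\sigma Y'$ vanishes when $u\sigma\in U$. Stack the other $k$ rows into a $k\times p$ matrix $\mathbf F$. Collect the free columns of $E$ into a $p\times\ell$ matrix $\mathbf E$. This gives the following bounded coordinates.

| Coordinates | Number |
|---|---|
| $Y_D$ without its column $\mathbf 1$ | $n(r-1)$ |
| free coordinates of $Y'$ | $p(r-1)$ |
| free columns of $P-B$ | $r\ell$ |
| $\mathbf F$ | $kp$ |
| $\mathbf E$ | $p\ell$ |
| $(G_\sigma)$ | $mp^2$ |

Their total number is $mn^2-|A|n=\dim\mathbb A$. They determine $H_D$, whose row $u$ is $bY_DP_u$, and hence they determine $D$. This reconstruction is Lipschitz, since it uses only products of bounded matrices and the bounded inverses $H_D^{-1}$ and $\Phi_D^{-1}$. It therefore suffices to bound volume in these coordinates.

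*Constraints.* First, $bY_D-\beta=O(\varepsilon)$ and $P-B=O(\varepsilon)$. These contribute a factor $C\varepsilon^{r-1+r\ell}$, which finishes the proof if $p=0$.

Let $K_w$ be the upper left block of $\Phi_D^{-1}D_w\Phi_D$. For $|w|\le p+1$, the words $uwv$ have length at most $h$, so
$$K_w=H_D^{-1}(f_D(uwv))_{u,v}=B_w+O(\varepsilon).$$
Block multiplication gives
$$K_{\sigma_1\cdots\sigma_j}-P_{\sigma_1}K_{\sigma_2\cdots\sigma_j}=\sum_{i=2}^jF_{\sigma_1}G_{\sigma_2\cdots\sigma_{i-1}}E_{\sigma_i}K_{\sigma_{i+1}\cdots\sigma_j}.$$
The left side is $O(\varepsilon)$ for $j\le p+1$, and $K_\varnothing$ is the identity. Induction on $j$ shows that $F_\sigma G_wE_{\sigma'}=O(\varepsilon)$ for all letters $\sigma,\sigma'$ and all $|w|\le p-1$.

Fix a letter $\tau$, write $G=G_\tau$, and define the Gramian
$$W=\sum_{j=0}^{p-1}(\mathbf FG^j)^\top\mathbf FG^j. \tag{7}$$
Each column $y$ of $\mathbf E$ satisfies $y^\top Wy\le C\varepsilon^2$. Given the other coordinates, $\mathbf E$ thus lies in a set of volume at most $C\varepsilon^{p\ell}(\det W)^{-\ell/2}$. The last factor is integrable by Lemma 9. The total exponent is $r-1+r\ell+p\ell=d$. ∎

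**Lemma 9.** *If $0<\ell<k$ and $W$ is given by (7), then $(\det W)^{-\ell/2}$ is integrable over every bounded set of $(\mathbf F,G)\in\mathbb R^{k\times p}\times\mathbb R^{p\times p}$.*

*Proof.* The polynomial $\det W$ is nonzero, so $T_0=W^{1/2}$ is invertible almost everywhere. On the bounded set, $\|T_0\|\le C$ and $|\mathbf Fy|\le|T_0y|$. The Cayley–Hamilton theorem gives $|T_0Gy|\le C|T_0y|$.

For invertible $T$, let $\Omega_T$ be the part of the bounded set on which $\|\mathbf FT^{-1}\|\le C$ and $\|TGT^{-1}\|\le C$. For a suitable $C$, we have $(\mathbf F,G)\in\Omega_T$ whenever $T=QT_0$ with $\|Q\|,\|Q^{-1}\|\le2$. These matrices $T$ form a set of fixed positive mass under the Haar measure $|\det T|^{-p}dT$. On that set, $|\det T|$ is comparable to $\det T_0$. Tonelli's theorem gives
$$\int(\det W)^{-\ell/2}\,d\mathbf F\,dG\le C\int_{\|T\|\le C}|\det T|^{-\ell-p}\operatorname{Vol}(\Omega_T)\,dT .$$

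Let $t_1\ge\dots\ge t_p$ be the singular values of $T$. In $\Omega_T$, the matrix $\mathbf F$ ranges over volume at most $C\prod_it_i^k$. In the basis of right singular vectors, $|G_{ij}|\le Ct_j/t_i$ for $i<j$. Hence
$$\operatorname{Vol}(\Omega_T)\le C\prod_it_i^k\prod_{i<j}\frac{t_j}{t_i}.$$
In singular values, $dT$ has density proportional to $\prod_{i<j}(t_i^2-t_j^2)$. Since $(t_j/t_i)(t_i^2-t_j^2)\le t_it_j$, the integral is at most
$$C\prod_{i=1}^p\int_0^Ct_i^{\,k-\ell-1}\,dt_i<\infty.\qquad∎$$

The next lemma shows that the direction in which $f_D$ deviates from $f^*$ identifies the orbit of $D$.

**Lemma 10.** *Let $D^\circ$ be regular. There is $\psi$, equal to $0$ if $p=0$, with the following property. Put $\varphi=\mathcal L_{D^\circ}\psi$. For every $\rho>0$ there is $\eta\in(0,1)$ such that, if*
$$D\in\Theta,\qquad0<\varepsilon<\eta,\qquad\|f_D-f^*-\varepsilon\varphi\|\le\eta\varepsilon,$$
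*then $D\in\mathcal N_\rho$, and every state $s$ has $(bD_x)(s)\ge\kappa\varepsilon$ for some $|x|\le n-1$.*

*Proof.* Suppose first that $p\ge1$. Fix the position $(\sigma,v)$ of a free column, and a vector $y^\circ\notin\mathcal O(D^\circ)$. Take $\psi=(0,M)$ with $M_\sigma e_v=y^\circ$.

By regularity, the vectors $D^\circ_wy^\circ$ span $\mathbb R^n$ modulo $\mathcal O(D^\circ)$. Their span in the quotient grows strictly with the allowed word length until it is full. So there are words $\upsilon_1,\dots,\upsilon_p$ of length at most $p-1$ for which
$$\Gamma^\circ=[\,Y_{D^\circ},\ D^\circ_{\upsilon_1}y^\circ,\dots,D^\circ_{\upsilon_p}y^\circ\,]$$
is invertible. For $D$ as in the statement, put
$$y=\varepsilon^{-1}(D_\sigma Y_D-Y_DB_\sigma)e_v,\qquad\Gamma=[\,Y_D,\ D_{\upsilon_1}y,\dots,D_{\upsilon_p}y\,].$$

Define a linear operation on functions of words by
$$(\mathcal Rf)(x)=f(x\sigma v)-\sum_{v'\in V}f(xv')B_\sigma(v',v).$$
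Then $\mathcal Rf^*=0$ and $(\mathcal Rf_D)(x)=\varepsilon\,bD_xy$. Applying the same identity to $D^{[t\psi]}$, dividing by $t$ and letting $t\to0$ gives $(\mathcal R\varphi)(x)=bD^\circ_xy^\circ$.

For $|x|\le n$, the words $x\upsilon_i\sigma v$, $x\upsilon_iv'$ and $xv'$ have length at most $2n-1\le h$. The hypothesis therefore gives $bD_x\Gamma=bD^\circ_x\Gamma^\circ+O(\eta)$. If $p=0$, the same holds with $\Gamma=Y_D$ and $\Gamma^\circ=Y_{D^\circ}$. In both cases, $g=\Gamma(\Gamma^\circ)^{-1}$ satisfies
$$bD_xg=bD^\circ_x+O(\eta)\quad(|x|\le n),\qquad\|g\|\le C/\varepsilon. \tag{8}$$

By regularity, there are $n$ words $x_i$ of length at most $n-1$ whose vectors $bD^\circ_{x_i}$ form a basis. Let $\mathbf X_D$ have rows $bD_{x_i}$. For small $\eta$, (8) shows that $\mathbf X_Dg$ has a bounded inverse. In particular $g$ is invertible, and
$$g^{-1}D_\tau g=(\mathbf X_Dg)^{-1}\mathbf X_DD_\tau g=D^\circ_\tau+O(\eta)\quad\text{for every letter }\tau.$$

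It remains to move $g$ into $\mathcal G$. Put $b'=bg=b+O(\eta)$ and
$$o=g^{-1}\mathbf 1=(\mathbf X_Dg)^{-1}(f_D(x_i))_i=\mathbf 1+O(\eta).$$
Since $b'o=1$, the matrix $g_1=ob+(\mathrm{Id}-ob')(\mathrm{Id}-\mathbf 1b)$ satisfies $g_1\mathbf 1=o$ and $b'g_1=b$. Moreover, $g_1=\mathrm{Id}+O(\eta)$. Thus $gg_1\in\mathcal G$ and $D^{gg_1}=D^\circ+O(\eta)$, so $D\in\mathcal N_\rho$ for small $\eta$.

Finally, $\mathbf X_D^{-1}=g(\mathbf X_Dg)^{-1}$ has norm at most $C/\varepsilon$. Each column of the nonnegative matrix $\mathbf X_D$ therefore has an entry of size at least $\kappa\varepsilon$. ∎

**Lemma 11.** *Let $D^\circ$ be regular. Then $\Pi_D$ is defined for $D$ near $D^\circ$, and $\Pi_D\to\Pi_{D^\circ}$ as $D\to D^\circ$. For each $\delta>0$ there is $\rho>0$ such that, for all $N$,*
$$\operatorname{dist}(\mu_N,\Pi_{D^\circ})\le\delta+C\mu_N(\Theta\setminus\mathcal N_\rho).$$

*Proof.* Write $J(g)=|\det g|^{|A|}$.

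*Tightness.* Let $D$ be near $D^\circ$, and suppose that $D^g\in\Theta$. With $\mathbf X$ as in Lemma 10, $g=\mathbf X_D^{-1}\mathbf X_{D^g}$ is bounded. For $D$, use the frame with $Y'=(\mathrm{Id}-Y_DH_D^{-1}X_D)Y'_{D^\circ}$, which is continuous in $D$. For $D^g$, use the usual frame. Since $gY_{D^g}=Y_D$ and $g\ker X_{D^g}=\ker X_D$, there is an invertible $T$ with
$$g=\Phi_D\begin{pmatrix}\mathrm{Id}&0\\0&T\end{pmatrix}\Phi_{D^g}^{-1},\qquad G_\sigma(D^g)=T^{-1}G_\sigma(D)T. \tag{9}$$
If $p=0$, this confines $g$ to a fixed compact subset of $\mathcal G$.

Let $p\ge1$. By regularity, finitely many products $G_w(D)$ span all $p\times p$ matrices, uniformly for $D$ near $D^\circ$. Their conjugates $G_w(D^g)$ are bounded. So conjugation by $T$ is a bounded operator, which means that $\|T\|\|T^{-1}\|\le C$. In particular, $|\det g|$ is comparable to $\|T\|^p$.

Suppose that $g$ and $\tilde g$ are two such elements, both with absolute determinant in $(2^{-j-1},2^{-j}]$. By (9), $g^{-1}\tilde g$ and its inverse are bounded independently of $j$. Each such shell therefore has Haar measure at most $C$. Summing over shells gives, uniformly near $D^\circ$,
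$$\int_{|\det g|\le2^{-j}}\varpi(D^g)J(g)\,dg\le C2^{-j}\qquad(j\ge0).$$

*Continuity.* The set $\{\|g\|\le C,\ |\det g|\ge2^{-j}\}$ is compact in $\mathcal G$. The density $\varpi$ is bounded, and it is continuous at every tuple with no zero entry. Each entry of $(D^\circ)^g$ is a rational function of $g$ that is positive at the identity, so it vanishes only on a null set. Also $I(D^\circ)>0$. Dominated convergence and tightness prove the first two claims.

*Conditioning on orbits.* Conjugation by $g$ has determinant one on the space of all tuples. The tangent space of $\mathbb A$ is the kernel of the surjection $D\mapsto(\sum_zD_{az}\mathbf 1)_a$. On the quotient, conjugation acts as $|A|$ copies of $g^{-1}$. Hence $D\mapsto D^g$ has Jacobian $J(g)$ on $\mathbb A$. Invariance of Haar measure gives $I(D^g)=I(D)/J(g)$ and $\Pi_{D^g}=\Pi_D$.

Let $\phi\ge0$ be $\mathcal G$-invariant and supported where $0<I<\infty$. Let $q\ge0$ be measurable. Substitute $D^g$ for $D$ in the double integral, and then $g^{-1}$ for $g$. This gives
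$$\int\phi(D)\,\Pi_D(q)\,\varpi(D)\,dD=\int\frac{\phi(D)q(D)\varpi(D)}{I(D)}\int\varpi(D^{g^{-1}})J(g^{-1})\,dg\,dD=\int\phi q\,d\Pi .$$
Take $\phi=\Lambda_N\mathbb I_{\mathcal N_\rho}$. The identity shows that $\mu_N$, conditioned on $\mathcal N_\rho$, is a mixture of the laws $\Pi_D$ with $\|D-D^\circ\|<\rho$. Continuity now gives the last claim. ∎

**Lemma 12.** *Let $\kappa_0=\frac12\min_{\Sigma^h}f^*$. Suppose that $D'\in\Theta$ has $f_{D'}\ge\kappa_0$ on $\Sigma^h$, and that $|\xi_N^{D'}|\le q\sqrt N\le\zeta^h\kappa_0N/2$. Then every $D\in\Theta$, with $\Delta=\|f_D-f_{D'}\|$, satisfies*
$$\log\frac{\Lambda_N(D)}{\Lambda_N(D')}\le C_1q^2-\kappa_1N\Delta^2 .$$
*If $\Delta\le\kappa_0/2$, the left side is at least $-C_1q^2-C_1N\Delta^2$. The constants $C_1,\kappa_1>0$ do not depend on $D'$ or $q$.*

*Proof.* Let $c_w$ be the number of episodes equal to $w$. The hypothesis gives $\zeta^h\kappa_0N/2\le c_w\le N$. Put $t_w=f_D(w)/f_{D'}(w)-1\in[-1,1/\kappa_0]$. Probabilities of shorter words are sums of probabilities of words of length $h$, so $\max_w|t_w|$ is comparable to $\Delta$.

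For each $i$, $\sum_w\pi_i(w)f_{D'}(w)t_w=1-1=0$. Therefore
$$\log\frac{\Lambda_N(D)}{\Lambda_N(D')}=\sum_w\xi_N^{D'}(w)\,t_w+\sum_wc_w\big(\log(1+t_w)-t_w\big).$$
The first sum has modulus at most $Cq\sqrt N\Delta$. The second is at most $-\kappa N\Delta^2$. When $\Delta\le\kappa_0/2$, all $|t_w|\le1/2$, so the second sum is also at least $-CN\Delta^2$. Young's inequality completes the proof. ∎

The last lemma passes from sampled models to counts.

**Lemma 13.** *Almost surely, $\operatorname{dist}(\nu_N,\mu_N)\le C\mu_N(\Theta\setminus\mathcal V_N)+o(1)$.*

*Proof.* Let $\mathcal B_N$ be the event that $D\in\mathcal V_N$ and some pair $(s,a)$ is visited fewer than $N^{1/4}$ times in the first $N$ episodes. Under any $D\in\mathcal V_N$, each episode visits a given pair with conditional probability at least $\zeta^nN^{-2/3}$. A Chernoff bound gives $\mathbb Q(\mathcal B_N)\le Ce^{-\kappa N^{1/3}}$.

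On $\mathcal H_N$ we have $d\mathbb Q/d\mathbb P^*=\bar\Lambda_N$, so
$$\mathbb E^*\big[\bar\Lambda_N\,\mathbb Q(\mathcal B_N\mid\mathcal H_N)\big]=\mathbb Q(\mathcal B_N).$$
Markov's inequality, the Borel–Cantelli lemma and (4) now show that $\mathbb Q(\mathcal B_N\mid\mathcal H_N)\to0$ almost surely. The proof of (4) did not use the present lemma.

Given the hidden trajectory and $\mathcal H_N$, the model $D$ has law $\mathrm{Dir}(\chi)$ and mean $D_\chi$. If every pair has been visited at least $N^{1/4}$ times, each entry of $D$ has variance at most $N^{-1/4}$. Hence
$$\operatorname{dist}(\nu_N,\mu_N)\le\mathbb E_{\mathbb Q}\big[\|D-D_\chi\|\,\big|\,\mathcal H_N\big]\le C\Big(\mu_N(\Theta\setminus\mathcal V_N)+\mathbb Q(\mathcal B_N\mid\mathcal H_N)+N^{-1/8}\Big).\qquad∎$$

## References

[1] A. Baisero and C. Amato. Reconciling rewards with predictive state representations. *IJCAI*, 2021.

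[2] R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37, 1966.

[3] J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences* 5, 1971.

[4] P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Annals of Statistics* 14, 1986.

[5] E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20, 2014.

[6] H. Ito, S. Amari and K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory* 38, 1992.

[7] R. E. Kalman. Mathematical description of linear dynamical systems. *SIAM Journal on Control* 1, 1963.

[8] S. Katt, F. A. Oliehoek and C. Amato. Learning in POMDPs with Monte Carlo tree search. *ICML*, 2017. Extended version, arXiv:1806.05631.

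[9] P. O. Lewis, M. T. Holder and K. E. Holsinger. Polytomies and Bayesian phylogenetic inference. *Systematic Biology* 54, 2005.

[10] T. Pham, D. Le, A. Rinaldo and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

[11] D. J. Poirier. Revising beliefs in nonidentified models. *Econometric Theory* 14, 1998.

[12] S. Ross, J. Pineau, B. Chaib-draa and P. Kreitmann. A Bayesian approach for learning and planning in partially observable Markov decision processes. *Journal of Machine Learning Research* 12, 2011.

[13] S. Singh, M. R. James and M. R. Rudary. Predictive state representations: a new theory for modeling dynamical systems. *UAI*, 2004.

[14] M. Steel and F. A. Matsen. The Bayesian "star paradox" persists for long finite sequences. *Molecular Biology and Evolution* 24, 2007.

[15] Z. van Havre, J. Rousseau, N. White and K. Mengersen. Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466, 2016.

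[16] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[17] K. Yamazaki and S. Watanabe. Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing* 69, 2005.

[18] J. Zhang, S. Amin, J. Zhang and P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.
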